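\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{An inverse Sanov theorem for infinite-dimensional exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Posterior distributions in exponential families are shown to obey a large deviation principle (LDP), governed by the reversed Kullback-Leibler divergence, also in infinite dimension. The natural parameter consists of a vector, with an arbitrary prior, and a bounded function, with a log-concave prior. No smoothness, entropy or sieve condition is imposed, the model may be misspecified, and the exact exponential rate is obtained almost surely for all Borel sets at once. The theorem of Macci and Piccioni (2023) is the case in which the function is absent and the family is regular. Neither log-concavity nor boundedness can be dropped. In finite dimension we also characterize the sequences of sample means, possibly approaching the boundary of the convex support, along which the LDP holds for every prior.
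\end{abstract}

\section{Introduction}

Let $\{\phi_n\}$ be probability measures on a metric space and let $I$ be a lower semi-continuous function with values in $[0,+\infty]$. One says that $\{\phi_n\}$ obeys the Large Deviation Principle (LDP) with rate function $I$ when
$$
\liminf_{n\to\infty}\frac1n\log\phi_n(O)\geq-\inf_O I,\qquad
\limsup_{n\to\infty}\frac1n\log\phi_n(C)\leq-\inf_C I
$$
for all open sets $O$ and closed sets $C$ (Dembo and Zeitouni, 1998). We do not require compact sub-level sets. Our rate functions are built from the Kullback-Leibler (KL) divergence $D(P||Q)$, equal to $\int\log(dP/dQ)\,dP$ if $P\ll Q$ and to $+\infty$ otherwise.

By the Sanov theorem, the empirical distribution of an i.i.d. sample from $P$ obeys the LDP with rate function $Q\mapsto D(Q||P)$. Ganesh and O'Connell (1999) found that on a finite sample space the posterior distributions obey the LDP with the arguments exchanged, that is with rate function $Q\mapsto D(P||Q)$. They later proved this \emph{inverse Sanov theorem} for Dirichlet priors on a compact space, in the weak topology (Ganesh and O'Connell, 2000).

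Our starting point is Theorem 2.1 of Macci and Piccioni (2023). It gives the LDP for any prior, possibly misspecified, on a regular exponential family of finite dimension, provided the sample means converge to an interior point of the convex support. Its upper bound comes from replacing the integrated likelihood with the maximized likelihood. This step is not available in infinite dimension. For instance, over the densities proportional to $e^f$, with $f\in C[0,1]$, the likelihood is unbounded for every sample.

For general models, formulas for the exponential decay of posterior probabilities were put forward by Grend\'ar and Judge (2009) and Shalizi (2009). Theorem 4 in the latter paper has the same form as our formula \eqref{exact}. However, it assumes, among other things, that the log-likelihood converges uniformly on a sieve whose complement has exponentially small prior mass. Mildner (2026), who reports counterexamples to results of that paper, proves consistency and contraction rates by assuming a bound on the prior mass of the set where the log-likelihood exceeds its limit. Large deviations are also used to prove consistency by Su and Mukherjee (2021). For infinite-dimensional exponential families the literature concentrates on contraction rates for specific priors: see van der Vaart and van Zanten (2008), Agapiou et al. (2021) and Dolera et al. (2026), and Kleijn and van der Vaart (2006) for misspecification. Such rates do not identify the exponent of the posterior probability of a fixed set.

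The main purpose of this paper is to remove the restriction on the dimension, without assuming any uniform convergence of the likelihood. We consider densities proportional to $e^{\beta\cdot T+f}$, where $\beta\in\R^d$ and $f$ ranges in a separable space of bounded functions. The prior is arbitrary, except that the marginal law of $f$ is \emph{log-concave}, or has an $L^p$ density, $p>1$, with respect to a log-concave law. This includes every Gaussian process with continuous paths on a compact metric space, however rough, and every uniformly convergent series with independent Laplace, uniform or other log-concave coefficients. We obtain the exact exponent of every Borel set, and hence the LDP for every measurable function of the parameter with values in a separable metric space. One consequence is a nonparametric inverse Sanov theorem in the \emph{total variation} topology. We know of no earlier result of this kind even for general Gaussian priors. When $f$ is absent we recover the theorem of Macci and Piccioni, and we no longer need the family to be regular.

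The main new tool is a maximal inequality for the empirical process indexed by the barycenters of all the laws with finite divergence from a log-concave one (Lemma \ref{maximal}). It is proved by adding Gaussian noise to the prior and applying Tweedie's formula (Robbins, 1956). Gaussian smoothing serves related purposes in convex geometry: see Eldan and Lehec (2014) and Bizeul (2026). The derivative of a Gaussian convolution and a tail form of the standard bound \eqref{twon} also appear in Section 7 of the preprint arXiv:2612.43060, on mean widths of centroid bodies.

The paper is organized as follows. Section \ref{sec:main} contains the main result, its proof and its consequences. Section \ref{sec:prior} shows by examples the role of the assumptions on the prior. Section \ref{sec:boundary} returns to finite dimension and gives a necessary and sufficient condition for the LDP which covers limits on the boundary of the convex support.

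\section{The main result}\label{sec:main}

Let $\lambda$ be a non-zero $\sigma$-finite measure on a measurable space $\mathcal X$, and let $T:\mathcal X\to\R^d$ be measurable. Let $E$ be a separable Banach space of bounded measurable functions on $\mathcal X$, with the supremum norm $\|\cdot\|$. Both $d=0$ and $E=\{0\}$ are allowed. For $\theta=(\beta,f)\in\R^d\times E$ set
$$
\kappa(\theta)=\log\int e^{\beta\cdot T+f}d\lambda .
$$
This function is convex and lower semi-continuous, and it is $1$-Lipschitz in $f$. We assume that $\Theta_0=\{\kappa<\infty\}$ is not empty, and we define the \emph{exponential family}
$$
\frac{dP_\theta}{d\lambda}=e^{\beta\cdot T+f-\kappa(\theta)},\qquad\theta\in\Theta_0 .
$$

The true law is a probability $P$ on $\mathcal X$, not necessarily in the family, under which $T$ is integrable. We write $Pu=\int u\,dP$ and $\mu_0=PT$. Given observations $x_1,x_2,\ldots$, let $L_n=n^{-1}\sum_{i\leq n}\delta_{x_i}$. The normalized log-likelihood and its expected value are
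$$
\ell_n(\theta)=\beta\cdot L_nT+L_nf-\kappa(\theta),\qquad
\ell(\theta)=\beta\cdot\mu_0+Pf-\kappa(\theta).
$$
Let $\nu$ be a Borel probability on $\Theta_0$, with support $\Theta$ in the relative topology. The posterior distributions are
$$
\pi_n(A)=\frac{Z_n(A)}{Z_n(\Theta_0)},\qquad Z_n(A)=\int_Ae^{n\ell_n}d\nu,
$$
and they are defined whenever $Z_n(\Theta_0)<\infty$. Essential bounds always refer to $\nu$, with $\esssup=-\infty$ and $\essinf=+\infty$ on null sets. We put
$$
J(\theta)=\esssup_{\Theta_0}\ell-\ell(\theta).
$$
If $D(P||P_\theta)$ is finite for one $\theta\in\Theta_0$, then it differs from $-\ell(\theta)$ by a constant, so that
$$
J(\theta)=D(P||P_\theta)-\essinf_{\theta'\in\Theta_0}D(P||P_{\theta'}).
$$

A Borel probability $\gamma$ on $E$ is \emph{log-concave} if $\gamma(sA+(1-s)B)\geq\gamma(A)^s\gamma(B)^{1-s}$ for all compact $A,B$ and $0<s<1$. We use the following facts from Borell (1974). The support of such a law is convex and $\int\|f\|^2d\gamma<\infty$. Log-concavity is preserved by continuous linear maps and by convolution. If a log-concave law on $\R^n$ has a positive continuous density $e^{-V}$, then $V$ is convex.

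We also use the fact that the KL divergence does not increase under measurable maps, and the Donsker-Varadhan inequality
\begin{equation}\label{DV}
\int u\,d\rho\leq D(\rho||\rho')+\log\int e^ud\rho'
\end{equation}
for probabilities $\rho,\rho'$ on the same space.

Our assumptions are the following.
\begin{itemize}
\item[(A)] The marginal law $\nu_E$ of $f$ under $\nu$ has a density $\psi\in L^p(\gamma)$, for some $p>1$, with respect to a log-concave probability $\gamma$ on $E$.
\item[(B)] There are $a>0$ and $b\in\R$ such that, for $\nu$-almost every $\theta$,
$$
\ell(\theta)\leq b-aN(\theta),\qquad\mbox{where } N(\theta)=|\beta|+P|f-Pf| .
$$
\end{itemize}
Assumption (A) places no restriction on the conditional law of $\beta$ given $f$, and it always holds if $E=\{0\}$. Assumption (B) takes the place of the requirement that $\mu_0$ be an interior point. For $d=0$ and a probability $\lambda$ it holds as soon as $D(P||\lambda)<\infty$, that is whenever the divergences $D(P||P_\theta)$ are finite: see Proposition \ref{interior}.

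\begin{theorem}\label{main}
Assume (A) and (B). There is a set $\Omega_0\subset\mathcal X^{\N}$ of $P^{\N}$-probability one such that, for every sequence of observations in $\Omega_0$, the posterior $\pi_n$ is defined for all large $n$ and the following statements hold.
\begin{itemize}
\item[a.] For every Borel set $A\subset\Theta_0$,
\begin{equation}\label{exact}
\lim_{n\to\infty}\frac1n\log\pi_n(A)=-\essinf_AJ .
\end{equation}
\item[b.] For every Borel map $\Phi$ from $\Theta_0$ to a separable metric space, $\{\pi_n\circ\Phi^{-1}\}$ obeys the LDP with rate function
$$
J_\Phi(y)=\sup\Big\{\essinf_{\Phi^{-1}(O)}J:\ O\mbox{ open},\ y\in O\Big\}.
$$
\item[c.] If $\kappa$ is continuous on $\Theta$, in particular if $d=0$ or $\Theta_0$ is open, then $\{\pi_n\}$ obeys the LDP on $\Theta$ with rate function $J=\sup_\Theta\ell-\ell$.
\end{itemize}
If $E=\{0\}$, then $\Omega_0$ can be taken to be the set of all sequences such that $L_nT\to\mu_0$.
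\end{theorem}

The proof rests on two lemmas. In both of them $X_1,X_2,\ldots$ are i.i.d. with law $P$, and $L_n$ is their empirical distribution. We denote by $\mathcal R(\gamma)$ the set of probabilities $\rho$ on $E$ with bounded support and $D(\rho||\gamma)<\infty$, and by $h_\rho=\int f\rho(df)\in E$ the barycenter of $\rho$.

\begin{lemma}\label{maximal}
Let $\gamma$ be a log-concave probability on $E$ with $\int\|f\|^2d\gamma\leq\epsilon^2$, where $0<\epsilon\leq2^{-14}$. Then
$$
\Ex\,\sup_{n\geq1}\ \sup_{\rho\in\mathcal R(\gamma)}\
\frac{|L_nh_\rho-Ph_\rho|}{1+P|h_\rho|+D(\rho||\gamma)/n}\leq240\sqrt\epsilon .
$$
\end{lemma}

\begin{proof}
Let $\mathcal H_n$ be the set of functions
$$
\varphi=\frac{h_\rho}{1+P|h_\rho|+D(\rho||\gamma)/n},\qquad\rho\in\mathcal R(\gamma).
$$
Each $\mathcal H_n\subset E$ has a countable dense subset. Hence the supremum is measurable, and by monotone convergence it suffices to bound the expected maximum of $|L_n\varphi-P\varphi|$ over a finite set $\mathcal I$ of pairs $(n,\varphi)$ with $\varphi\in\mathcal H_n$. Let $M$ be the largest $n$ occurring in $\mathcal I$, and put $\sigma=\sqrt\epsilon$.

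\emph{Step 1: a pointwise inequality.} Fix $x_1,\ldots,x_M\in\mathcal X$. Let $f$ have law $\gamma$, let $g_1,\ldots,g_M$ be standard Gaussian variables, all independent, and set $W_i=f(x_i)+\sigma g_i$. For a given $n\leq M$ write $\xi=(f(x_i))_{i\leq n}$, $g=(g_i)_{i\leq n}$ and $W=\xi+\sigma g$.

The vector $W$ has a smooth positive density $e^{-V}$ vanishing at infinity, and $V$ is convex. Let $w_0$ be a minimum point of $V$ and put $V_0=V-V(w_0)\geq0$. By convexity
\begin{equation}\label{twon}
\Ex\, e^{V_0(W)/2}=\int_{\R^n}e^{-(V(w)+V(w_0))/2}dw\leq\int_{\R^n}e^{-V((w+w_0)/2)}dw=2^n .
\end{equation}
Take $\rho\in\mathcal R(\gamma)$ and let $h=(h_\rho(x_i))_{i\leq n}$. This is the mean of $W$ when $f$ is drawn from $\rho$ instead of $\gamma$, a change which has divergence $D(\rho||\gamma)$ on the pair $(f,g)$. Jensen's inequality, \eqref{DV} and \eqref{twon} therefore give $V_0(h)\leq2D(\rho||\gamma)+2n\log2$. Using convexity again,
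\begin{equation}\label{gradient}
\nabla V(w)\cdot(h-w)\leq V_0(h)-V_0(w)\leq2\big(D(\rho||\gamma)+n\big),\qquad w\in\R^n .
\end{equation}
Differentiating the Gaussian convolution under the integral sign gives Tweedie's formula
$$
\sigma^2\nabla V(W)=W-m,\qquad m=\Ex[\xi\,|\,W].
$$
Since $W-m=\sigma g+\xi-m$, inequality \eqref{gradient} at $w=W$ becomes
\begin{equation}\label{pointwise}
\sigma\,g\cdot h\leq(m-\xi)\cdot h+(W-m)\cdot W+2\sigma^2\big(D(\rho||\gamma)+n\big).
\end{equation}

\emph{Step 2: Gaussian averages.} Define
$$
U=\max\Big\{\|f\|,\ \max_{n\leq M}\Ex\big[\|f\|\,\big|\,W_1,\ldots,W_n\big]\Big\},\qquad
\chi=\max_{n\leq M}\frac1n\sum_{i\leq n}g_i^2 .
$$
The variable $U$ is the maximum of a martingale with last term $\|f\|$, and $\chi$ is the maximum of a reversed martingale with first term $g_1^2$. Doob's $L^2$ inequality gives $\Ex U^2\leq4\epsilon^2$ and $\Ex\chi\leq2\sqrt3\leq4$.

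For every $n\leq M$ the coordinates of $\xi$ and $m$ are bounded by $U$ in absolute value. Thus $(m-\xi)\cdot h\leq2U\sum_{i\leq n}|h_i|$ and
$$
(W-m)\cdot W\leq(\sigma|g|+2U\sqrt n)(\sigma|g|+U\sqrt n)\leq n(2\sigma^2\chi+5U^2).
$$
Put $S=\max_{\mathcal I}n^{-1}\sum_{i\leq n}|\varphi(x_i)|$, which depends on the points $x_i$ only. Dividing \eqref{pointwise} by $\sigma n(1+P|h_\rho|+D(\rho||\gamma)/n)$ we get
$$
\max_{\mathcal I}\frac1n\sum_{i\leq n}g_i\varphi(x_i)\leq\frac{2US}{\sigma}+2\sigma\chi+\frac{5U^2}{\sigma}+2\sigma .
$$
The right-hand side is non-negative, and its mean is at most $\sqrt\epsilon\,(4S+10+20\epsilon)\leq\sqrt\epsilon\,(4S+11)$. By the symmetry of the Gaussian law,
\begin{equation}\label{gauss}
\Ex\max_{\mathcal I}\Big|\frac1n\sum_{i\leq n}g_i\varphi(x_i)\Big|\leq\sqrt\epsilon\,(8S+22).
\end{equation}

\emph{Step 3: symmetrization.} Let $e_i$ be independent uniform signs, and let $Y_i$ be independent bounded random vectors in $\R^{\mathcal I}$, independent of the $e_i$ and the $g_i$. We recall three inequalities for the maximum norm (Ledoux and Talagrand, 1991, Lemma 6.3, Theorem 4.12 and Section 4.2):
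$$
\Ex\Big\|\sum(Y_i-\Ex Y_i)\Big\|\leq2\,\Ex\Big\|\sum e_iY_i\Big\|,\qquad
\Ex\Big\|\sum e_i|Y_i|\Big\|\leq2\,\Ex\Big\|\sum e_iY_i\Big\|,
$$
$$
\Ex\Big\|\sum e_iY_i\Big\|\leq\sqrt{\pi/2}\ \Ex\Big\|\sum g_iY_i\Big\| .
$$
Here $|Y_i|$ is taken coordinatewise. We apply them to $Y_i=(n^{-1}\varphi(X_i)1_{\{i\leq n\}})_{(n,\varphi)\in\mathcal I}$, $i\leq M$, and we set $R=\Ex\|\sum e_iY_i\|<\infty$.

Let $S$ now be computed at $x_i=X_i$. Since $P|\varphi|\leq1$, the first two inequalities give $\Ex S\leq1+4R$. The third one and \eqref{gauss} then give
$$
R\leq2\sqrt\epsilon\,(8\,\Ex S+22)\leq\sqrt\epsilon\,(60+64R).
$$
As $64\sqrt\epsilon\leq1/2$, it follows that $R\leq120\sqrt\epsilon$. By the first inequality, $\Ex\max_{\mathcal I}|L_n\varphi-P\varphi|\leq2R\leq240\sqrt\epsilon$.
\end{proof}

\begin{lemma}\label{ulln}
For every log-concave probability $\gamma$ on $E$, almost surely
$$
\delta_n:=\sup_{\rho\in\mathcal R(\gamma)}\
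\frac{|L_nh_\rho-Ph_\rho|}{1+P|h_\rho-Ph_\rho|+D(\rho||\gamma)/n}\longrightarrow0 .
$$
\end{lemma}

\begin{proof}
Choose a dense sequence in $E$. Let $\mathcal P_k$ be a finite measurable partition of $\mathcal X$ on whose cells the first $k$ functions of the sequence oscillate by at most $1/k$. For a bounded measurable $u$, let $\Pi_ku$ be equal on each cell to the $P$-average of $u$ over that cell, or to the value of $u$ at a fixed point of the cell if the cell is $P$-null.

The linear operator $\Pi_k$ fixes the constants, and it satisfies $\|\Pi_ku\|\leq\|u\|$ and $P|\Pi_ku|\leq P|u|$. Put $R_ku=u-\Pi_ku$. Then $\|R_kf\|\to0$ for every $f\in E$. By dominated convergence there are positive $\epsilon_k\to0$ with $\int\|R_kf\|^2d\gamma\leq\epsilon_k^2$. For large $k$, Lemma \ref{maximal} applies to the log-concave law $\gamma\circ R_k^{-1}$ on the closure of $R_k(E)$. Call $\Delta_k$ the corresponding supremum, so that $\Ex\Delta_k\leq240\sqrt{\epsilon_k}$.

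Let $\rho\in\mathcal R(\gamma)$ and $u=h_\rho-Ph_\rho$. We have
$$
(L_n-P)h_\rho=(L_n-P)\Pi_ku+(L_n-P)R_kh_\rho .
$$
Almost surely no observation falls in a null cell, and then
$$
|(L_n-P)\Pi_ku|\leq P|u|\max_{B\in\mathcal P_k,\,P(B)>0}\Big|\frac{L_n(B)}{P(B)}-1\Big| ,
$$
where the maximum tends to zero almost surely. Next, $R_kh_\rho=R_ku$ is the barycenter of $\rho\circ R_k^{-1}$, whose divergence from $\gamma\circ R_k^{-1}$ is at most $D(\rho||\gamma)$. Since $P|R_ku|\leq2P|u|$,
$$
|(L_n-P)R_kh_\rho|\leq\Delta_k\big(1+2P|u|+D(\rho||\gamma)/n\big).
$$
Hence $\limsup_n\delta_n\leq2\Delta_k$ almost surely. Taking expectations and letting $k\to\infty$ ends the proof.
\end{proof}

\paragraph{Proof of Theorem \ref{main}.}
Let $\Omega_0$ be the set of sequences such that $\delta_n\to0$, $L_nT\to\mu_0$ and $L_nf\to Pf$ for all $f\in E$. It has probability one by Lemma \ref{ulln}, the law of large numbers and the separability of $E$. If $E=\{0\}$, only the second condition is a restriction. Fix a sequence in $\Omega_0$ and a Borel set $A$. We claim that
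\begin{equation}\label{Zlimit}
\lim_{n\to\infty}\frac1n\log Z_n(A)=\esssup_A\ell .
\end{equation}
We may assume $\nu(A)>0$, in which case the right-hand side is finite by (B).

The lower bound is a standard argument (see Barron et al., 1999, or Shalizi, 2009, Lemma 3), which only needs $\ell_n\to\ell$ $\nu$-almost everywhere. If $r<\esssup_A\ell$, Fatou's lemma on $A\cap\{\ell>r\}$ shows that $e^{-nr}Z_n(A)\to\infty$. Therefore
\begin{equation}\label{lower}
\liminf_{n\to\infty}\frac1n\log Z_n(A)\geq\esssup_A\ell .
\end{equation}

For the upper bound let $A_j=A\cap\{|\beta|+\|f\|+|\kappa(\theta)|\leq j\}$, with $j$ so large that $\nu(A_j)>0$. Let $\rho$ have density $1_{A_j}e^{n\ell_n}/Z_n(A_j)$ with respect to $\nu$. Then $K=D(\rho||\nu)$ is finite and
\begin{equation}\label{gibbs}
\frac1n\log Z_n(A_j)=\int\ell_n\,d\rho-\frac Kn .
\end{equation}
Let $\rho_E$ be the law of $f$ under $\rho$ and let $h$ be its barycenter. We have $D(\rho_E||\nu_E)\leq K$. By \eqref{DV} with $u=(p-1)\log\psi$,
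$$
D(\rho_E||\gamma)=D(\rho_E||\nu_E)+\int\log\psi\,d\rho_E
\leq K+\frac{K+\log\int\psi^pd\gamma}{p-1}\leq c(1+K),
$$
where $c>0$ depends only on $p$ and $\int\psi^pd\gamma$. In particular $\rho_E\in\mathcal R(\gamma)$. Moreover $P|h-Ph|\leq\int P|f-Pf|\,d\rho$. Set $\eta_n=|L_nT-\mu_0|+(1+c)\delta_n$, which tends to zero. The definition of $\delta_n$ yields
$$
\int(\ell_n-\ell)\,d\rho=(L_nT-\mu_0)\cdot\int\beta\,d\rho+(L_n-P)h
\leq\eta_n\Big(1+\int N\,d\rho+\frac Kn\Big).
$$
By (B), $\int N\,d\rho\leq(b-\int\ell\,d\rho)/a$. Substituting in \eqref{gibbs},
$$
\frac1n\log Z_n(A_j)\leq\Big(1-\frac{\eta_n}a\Big)\int\ell\,d\rho+\eta_n\Big(1+\frac ba\Big)-(1-\eta_n)\frac Kn .
$$
When $\eta_n<\min\{1,a\}$ we may drop the last term, bound $\int\ell\,d\rho$ by $\esssup_A\ell$ and let $j\to\infty$. This gives
$$
\frac1n\log Z_n(A)\leq\Big(1-\frac{\eta_n}a\Big)\esssup_A\ell+\eta_n\Big(1+\frac ba\Big).
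$$
So \eqref{Zlimit} holds and $Z_n(\Theta_0)$ is eventually finite. Applying \eqref{Zlimit} to $A$ and to $\Theta_0$ proves a.

As for b., the function $J_\Phi$ is non-negative and lower semi-continuous by construction. For an open set $O$ we have $\essinf_{\Phi^{-1}(O)}J\leq\inf_OJ_\Phi$, so a. gives the lower bound. On the other hand $J\geq\essinf_{\Phi^{-1}(O)}J$ almost everywhere on $\Phi^{-1}(O)$. Letting $O$ run through a countable base we get $J\geq J_\Phi\circ\Phi$ almost everywhere. Hence $\essinf_{\Phi^{-1}(C)}J\geq\inf_CJ_\Phi$ for every closed $C$, which gives the upper bound.

Finally, if $\kappa$ is continuous on $\Theta$, so is $\ell$. Its essential supremum on a relatively open subset of the support is then its supremum, and c. follows from b. with the identity map. \qed

\medskip

We now show when (B) holds. For a measure $\tau$ on $\R^d$, let $C(\tau)$ be its convex support, that is the closed convex hull of its support.

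\begin{proposition}\label{interior}
Assumption (B) holds for every prior in each of the following cases.
\begin{itemize}
\item[a.] $E=\{0\}$ and $\mu_0$ is an interior point of $C(\lambda\circ T^{-1})$.
\item[b.] $D(P||P_{\theta_1})<\infty$ for some $\theta_1\in\Theta_0$, and no function $\beta\cdot T$ with $\beta\neq0$ belongs to the closure of $E+\R$ in $L^1(P)$. The second requirement is void if $d=0$.
\end{itemize}
\end{proposition}

\begin{proof}
In case a., for each unit vector $v$ there is a set of positive $\lambda$-measure on which $T$ is bounded and $v\cdot(T-\mu_0)$ exceeds a positive constant. The same set serves for all unit vectors near $v$. By compactness there are $a,c>0$ such that $\lambda(v\cdot(T-\mu_0)\geq a)\geq c$ for all unit $v$. Hence $\kappa(\beta)-\beta\cdot\mu_0\geq a|\beta|+\log c$.

In case b., let $u=\log(dP_\theta/dP_{\theta_1})$, so that $Pu=\ell(\theta)-\ell(\theta_1)$. Since $\int e^{u^+}dP_{\theta_1}\leq2$, inequality \eqref{DV} gives $Pu^+\leq D(P||P_{\theta_1})+\log2$. Moreover $P|u-Pu|\leq2P|u|=4Pu^+-2Pu$. It follows that $w=\beta\cdot T+f$ satisfies
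$$
P|w-Pw|\leq c_1-2\ell(\theta),
$$
with $c_1$ independent of $\theta$. The $L^1(P)$ distance of $\beta\cdot T$ from $E+\R$ is a norm in $\beta$, and it is at most $P|w-Pw|$. Thus $|\beta|\leq c_2P|w-Pw|$. We conclude by noting that $P|f-Pf|\leq P|w-Pw|+2|\beta|P|T|$.
\end{proof}

To recover Theorem 2.1 of Macci and Piccioni (2023), take $\mathcal X=\R^d$, $T(x)=x$, $E=\{0\}$ and any $P$ with mean $\mu_0$. Then combine case a. with Theorem \ref{main}c. Parts a. and b. of Theorem \ref{main} apply to non-regular families as well, without the continuity assumptions of their Theorem 5.1.

We next consider the purely nonparametric case. Part b. below extends Corollary 2.1 of the same paper, by the same Pythagorean argument.

\begin{corollary}\label{nonpar}
Let $d=0$, let $\lambda$ be a probability, let $\nu$ be any log-concave prior on $E$, and let $D(P||\lambda)<\infty$. Almost surely $\{\pi_n\}$ obeys the LDP on $\Theta$, in the supremum norm, with rate function
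$$
J(f)=D(P||P_f)-\inf_{f'\in\Theta}D(P||P_{f'}).
$$
Moreover the following statements hold.
\begin{itemize}
\item[a.] Almost surely $n^{-1}\log\pi_n(J>r)\to-r$ for every $0\leq r<\sup_\Theta J$.
\item[b.] If the infimum is attained at $f^*$, then $J(f)\geq D(P_{f^*}||P_f)$ on $\Theta$. Equality holds if $\Theta$ is an affine subspace, as it is for Gaussian priors.
\item[c.] Let $\mathcal X$ be a compact metric space and let $\Theta=E$ be the space of all continuous functions on it. Almost surely the posterior laws of $P_f$ obey the LDP on the set of probabilities $Q\ll\lambda$, endowed with the total variation distance, with rate function $Q\mapsto D(P||Q)$.
\end{itemize}
\end{corollary}

\begin{proof}
The LDP follows from Theorem \ref{main}c and Proposition \ref{interior}b. Since $J$ is continuous and $\Theta$ is convex, $J(\Theta)$ is an interval with infimum $0$. So $\essinf_{\{J>r\}}J=r$ for the stated values of $r$, and a. follows from \eqref{exact}.

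For b., a direct computation gives
$$
J(f)-D(P_{f^*}||P_f)=(P_{f^*}-P)(f-f^*)=-\frac{d}{ds}\ell\big(f^*+s(f-f^*)\big)\Big|_{s=0}.
$$
As $f^*$ maximizes $\ell$ on $\Theta$, this is non-negative, and it is zero in the affine case.

For c., we apply Theorem \ref{main}b to the continuous map $\Phi(f)=P_f$. Let $D(P||Q)<\infty$ and $q=dQ/d\lambda$, so that $\log q\in L^1(P)$. Truncate $\log q$ at the levels $\pm j$, and approximate each truncation $\lambda$-almost everywhere by uniformly bounded continuous functions. Dominated convergence provides $f_j\in E$ with $P_{f_j}\to Q$ in total variation and $D(P||P_{f_j})\to D(P||Q)$. The choice $Q=P$ shows that $J(f)=D(P||P_f)$. Since $J$ is continuous and $\nu$ has full support, it follows that $J_\Phi(Q)\leq D(P||Q)$ for every $Q$. The reverse inequality follows from the lower semi-continuity of $D(P||\cdot)$.
\end{proof}

\begin{example}\rm
Let $\lambda$ be the Lebesgue measure on $[0,1]$, and let the prior for $f$ be a Brownian motion started at an independent standard Gaussian variable. Its support is $C[0,1]$, so Corollary \ref{nonpar}c holds for every true density $p_0$ with $\int p_0\log p_0\,d\lambda<\infty$. This density may be unbounded or discontinuous, and it may vanish on intervals. If the prior is conditioned on any Borel set of positive probability, convex or not, then (A) still holds. Theorem \ref{main} gives the LDP for the resulting model, which may be misspecified.
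\end{example}

\section{The role of the assumptions on the prior}\label{sec:prior}

In finite dimension all priors are allowed. The first example shows that in infinite dimension no condition on the tails of $\|f\|$ can replace (A). The mechanism is that of the counterexample of Barron et al. (1999): many wrong densities can jointly imitate the true one.

\begin{example}\rm
Let $P=\lambda$ be the Lebesgue measure on $[0,1]$, $d=0$ and $E=C[0,1]$. The functions $f_j(x)=\cos(2\pi jx)$, $j\geq1$, have norm one and mutual distances at least one. They share the same value $D(P||P_{f_j})=\kappa(f_j)=\kappa_1>0$.

For each $n$ the product densities $\prod_{i\leq n}e^{f_j(x_i)-\kappa_1}$ converge weakly to $1$ in $L^2([0,1]^n)$ as $j\to\infty$. By Mazur's lemma there is a probability $\nu_n$ on finitely many $f_j$ such that $z_n=\int e^{n\ell_n}d\nu_n$ satisfies $\Ex(z_n-1)^2\leq2^{-n}$. Almost surely $z_n\geq1/2$ for large $n$.

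For the prior $\nu=\sum_n\nu_n/(n(n+1))$ we then have $Z_n(\Theta_0)\geq1/(2n(n+1))$ eventually. Hence every atom satisfies $\pi_n(\{f_j\})\leq e^{-n\kappa_1+o(n)}$. But the atoms are isolated and $J=0$ on the support, so the lower bound in Theorem \ref{main}c fails almost surely.
\end{example}

The second example exhibits a family of priors within which log-concavity is exactly the dividing line. It also shows that the boundedness of $f$ cannot be dropped.

\begin{example}\rm
Let $\mathcal X=\{1,2,\ldots\}$, $d=0$ and $P(\{k\})=\lambda(\{k\})=2^{-k}$. Under the prior let $f(k)=-a_k\xi_k$, where the $\xi_k$ are independent with $\Pr(\xi_k>t)=e^{-t^\alpha}$, $t\geq0$. The law of $\xi_k$ is log-concave exactly when $\alpha\geq1$. If $a_k=1/k$, the prior lives on the separable space of sequences tending to zero, and Theorem \ref{main} applies for every $\alpha\geq1$.

We claim that \eqref{exact} fails almost surely in both of the following cases:
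\begin{itemize}
\item[i)] $a_k=1/k$ and $0<\alpha<1$, where $f$ is bounded but its law is not log-concave;
\item[ii)] $a_k=k^3$ and $\alpha=1$, where the law of $f$ on $\R^{\N}$ is log-concave and $P|f|<\infty$, but $f$ is unbounded.
\end{itemize}
For $n\geq3$ put $k_n=\lceil\log_2(n\log^2n)\rceil$. Since $\sum_n\Pr(X_n\geq k_n)<\infty$, almost surely $k_n$ does not occur among $X_1,\ldots,X_n$ for large $n$. Fix $r>0$ and set
$$
B=\{f(1)\geq-1\},\qquad H_n=\{f(k_n)\leq-(r+2)2^{k_n}\}.
$$
In both cases $-\log\nu(H_n)=((r+2)2^{k_n}/a_{k_n})^\alpha=o(n)$. On $B\cap H_n$ we have
$$
D(P||P_f)=\kappa(f)-Pf\geq-1-\log2+r+2\geq r .
$$
When $k_n$ has not been observed, both $e^{n\ell_n}$ and $1_{H_n}$ are non-decreasing in $\xi_{k_n}$. They are therefore non-negatively correlated given the other coordinates, and $Z_n(B\cap H_n)\geq\nu(H_n)Z_n(B)$.

Now $Pf\leq\ell(f)\leq0$, and $Pf$ is arbitrarily close to $0$ on subsets of $B$ of positive prior probability. Hence $\esssup_B\ell=0$ and $J(f)=D(P||P_f)$. By the law of large numbers and Fubini's theorem, \eqref{lower} applies almost surely and gives $Z_n(B)\geq e^{-o(n)}$. The normalizing constant of the posterior has mean one, so it is eventually at most $n^2$. We conclude that $n^{-1}\log\pi_n(J\geq r)\to0$, whereas \eqref{exact} would give a limit not exceeding $-r$.
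\end{example}

\section{LDP's for posteriors at the boundary of the convex support}\label{sec:boundary}

In this section $\mathcal X=\R^d$, $T(x)=x$ and $E=\{0\}$. The sample means $\bar x_n$ form an arbitrary sequence converging to $\mu_0$, which need not be an interior point of $C(\lambda)$. For $G\subset\Theta_0$ let
$$
\kappa_G^*(y)=\sup_{\theta\in G}\{\theta\cdot y-\kappa(\theta)\},
$$
and write $\kappa^*$ when $G=\Theta_0$. The condition $\kappa^*_G(\mu_0)<\infty$ is exactly what is needed for $J$ to be finite for every prior on $G$. Under it, the sequences along which the LDP holds can be described completely.

\begin{theorem}\label{boundary}
Let $G\subset\Theta_0$ be a non-empty convex Borel set with $\kappa_G^*(\mu_0)<\infty$. The following statements are equivalent.
\begin{itemize}
\item[a.] For every $t\geq1$, $\ \limsup_n\kappa_G^*\big(\mu_0+t(\bar x_n-\mu_0)\big)\leq\kappa_G^*(\mu_0)$.
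\item[b.] For every prior on $G$, the posteriors are eventually defined and \eqref{exact} holds for all Borel sets.
\item[c.] For every discrete prior on $G$, the posteriors are eventually defined and obey the LDP on $G$ with some rate function.
\end{itemize}
\end{theorem}

\begin{proof}
Put $K=\kappa_G^*(\mu_0)$ and $K_n=\kappa_G^*(\bar x_n)$. Assume a. and fix $t>1$. For large $n$ we have $\ell+t(\ell_n-\ell)\leq K+1$ on $G$, whence
$$
\frac1n\log Z_n(A)\leq\Big(1-\frac1t\Big)\esssup_A\ell+\frac{K+1}t .
$$
Letting $n\to\infty$ and then $t\to\infty$, and recalling \eqref{lower}, we obtain \eqref{Zlimit} and hence b. Statement c. follows from b. as in the proof of Theorem \ref{main}b.

Now assume c. We first note that $K_n<\infty$ for large $n$. Otherwise, for infinitely many $n$ and all $j\geq1$ there would be $\theta_{n,j}\in G$ with $n\ell_n(\theta_{n,j})\geq j$. A prior with weights proportional to $2^{-n-j}$ at these points would have $Z_n(G)=\infty$ for all such $n$.

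Suppose that a. fails. Then there are $t\geq1$, $r>0$, an infinite set $\mathcal N\subset\N$ and points $\theta_n\in G$ such that
$$
\ell(\theta_n)+t\,\theta_n\cdot(\bar x_n-\mu_0)\geq K+r,\qquad n\in\mathcal N .
$$
Fix $\theta_*\in G$ and set
$$
s_n=\frac{r}{K+r-\ell(\theta_n)}\in(0,1],\qquad\zeta_n=(1-s_n)\theta_*+s_n\theta_n\in G .
$$
By concavity $\ell(\theta_*)-r\leq\ell(\zeta_n)\leq K$, while
$$
\ell_n(\zeta_n)-\ell(\zeta_n)=\zeta_n\cdot(\bar x_n-\mu_0)\geq r/t-o(1).
$$
In particular $|\zeta_n|\to\infty$. Let $\delta=r/(4t)$ and let $c$ be a limit point of $\ell(\zeta_n)$. After thinning $\mathcal N$ we have $\ell(\zeta_n)<c+\delta$ and $\ell_n(\zeta_n)\geq c+3\delta$ for all $n\in\mathcal N$.

We construct weights $w_k$ and integers $n_1<m_1<n_2<m_2<\cdots$ recursively. At stage $k$ we choose, in this order:
\begin{itemize}
\item $w_k\in(0,2^{-k}]$ such that $w_ke^{m_j(K_{m_j}-c)}\leq2^{-k}$ for all $j<k$;
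\item $n_k\in\mathcal N$ so large that $w_k\geq e^{-n_k\delta}$;
\item $m_k$ so large that $K_{m_k}<\infty$ and $\ell_{m_k}(\zeta_{n_j})\leq c+\delta$ for all $j\leq k$.
\end{itemize}
Let $\nu$ put weight $w_k/w$ at $\zeta_{n_k}$, where $w=\sum_kw_k$. The $k$-th atom alone gives the first of the bounds
$$
wZ_{n_k}(G)\geq e^{n_k(c+2\delta)},\qquad wZ_{m_k}(G)\leq e^{m_k(c+\delta)}+e^{m_kc},
$$
and the second follows by separating the first $k$ atoms from the others. Therefore $n^{-1}\log\pi_n(\{\zeta_{n_1}\})$ has no limit. But $\zeta_{n_1}$ is an isolated atom, so the closed set $\{\zeta_{n_1}\}$ has the same posterior probability as a small open ball around it. Any LDP would force the limit to exist, which contradicts c.
\end{proof}

\begin{corollary}
For every prior on $\Theta_0$, formula \eqref{exact} and the LDP's of Theorem \ref{main} hold in each of the following cases, wherever $\mu_0$ lies in $C(\lambda)$:
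\begin{itemize}
\item[a.] when $\lambda$ has finite support and $\bar x_n\in C(\lambda)$ for all $n$;
\item[b.] almost surely, when the observations are i.i.d. from any $P\ll\lambda$ with finite mean $\mu_0$.
\end{itemize}
\end{corollary}

\begin{proof}
We check the hypothesis and condition a. of Theorem \ref{boundary} with $G=\Theta_0$. Put $y_n=\mu_0+t(\bar x_n-\mu_0)$.

In case a., $\kappa^*(x)\leq-\log\lambda(\{x\})$ at each atom $x$. So the convex function $\kappa^*$ is finite on the polytope $C(\lambda)$, and hence upper semi-continuous on it (Rockafellar, 1970, Theorem 10.2). The points $y_n$ satisfy the constraints of the polytope which are active at $\mu_0$, and for large $n$ they satisfy the others too. Thus $\limsup_n\kappa^*(y_n)\leq\kappa^*(\mu_0)$.

In case b., $\mu_0$ lies in the relative interior of $C(P)$, and almost surely all the $y_n$ lie in its affine hull $H$. The measure $\lambda'=\min\{1,dP/d\lambda\}\lambda$ is equivalent to $P$, and $\lambda'\leq\lambda$. The proof of Proposition \ref{interior}a, applied to $\lambda'$ within $H$, shows that $\kappa^*$ is finite on the relative interior of $C(P)$. Being convex, it is continuous there, so $\kappa^*(y_n)\to\kappa^*(\mu_0)$.
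\end{proof}

The last example shows that condition a. of Theorem \ref{boundary} can fail even for a regular family with compact support.

\begin{example}\rm
Let $\lambda$ be the uniform law on the unit circle plus a unit mass at $\mu_0=(1,0)$. Then $\Theta_0=\R^2$ and $\kappa^*(\mu_0)\leq0$. For any other point $y$ of the circle,
$$
\kappa^*(y)\geq-\log\int e^{s(y\cdot x-1)}\lambda(dx)\longrightarrow+\infty\qquad\mbox{as }s\to\infty .
$$
By lower semi-continuity there are points $\bar x_n$ in the open disc with $\bar x_n\to\mu_0$ and $\kappa^*(\bar x_n)\to\infty$. Along this sequence the posteriors are defined for every prior and every $n$. By Theorem \ref{boundary}, there is a prior for which they obey no LDP, whatever the rate function.
\end{example}

\end{document}
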